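# On the Interpolation Effect of Weight Decay in Two-Layer Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the empirical score by hand is known to make a diffusion model interpolate equally spaced points on a line. We study what a regularized network does. We fix a training set of $n$ points and take, at each noise level, the global minimizer of the denoising loss with weight decay $\lambda$ over two-layer ReLU networks. The width is unbounded, the biases and a linear skip connection are unpenalized, and the sampler runs to zero noise.

For data on a line, with any spacing and in any ambient dimension, we find the local dimension of the generated distribution at each interior training point. It is $\min\{n\lambda,1\}$ for the probability flow ODE and $\min\{(2n\lambda-1)_+,1\}$ for the reverse SDE. Thus the ODE copies an interior point with probability zero, however small $\lambda>0$ is. With the same network, the SDE copies each training point with positive probability whenever $n\lambda<1/2$. The latter holds for every training set in every dimension, and the constant $1/2$ is sharp.

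Finally, for large random samples from distributions of dimension greater than one that charge no hyperplane, weight decay of order $1/n$ leaves a hole around almost every training point.

## 1 Introduction

A diffusion model driven by its exact empirical score function (ESF) returns training points. The paper *On the Interpolation Effect of Score Smoothing* (Anonymous; extended as Chen, 2025) proposed a mechanism by which networks escape this outcome. For equally spaced points on a line, it averages the ESF over a window and solves the resulting dynamics. The output has an atom at each training point and a density in between.

That paper leaves open whether training produces such a smoothing, and what happens beyond lines. Chen (2025) later showed that the smoothed score is nearly optimal for a variational problem associated with weight decay. But near-optimality does not determine the samples. The dynamics integrates the denoiser against $dt/t$, so a small persistent error in its slope can create or destroy an atom.

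We analyze the exact minimizer, for two-layer ReLU networks of unbounded width trained separately at each noise level. There are three main findings.

1. **On a line, weight decay $\lambda<1/n$ produces the proposed smoothing with two corrections** (Theorem 1). The denoiser has slope $n\lambda$, rather than $0$, around each interior training point. This piece has half-width $\sqrt{t\log(1/t)}$, rather than a multiple of $\sqrt t$. Under the ODE, the interior atoms become power-law singularities with explicit exponents (Theorem 2).
2. **Memorization depends on the sampler.** For every finite training set, the learned denoiser is asymptotically affine at the noise scale around each point, with slope of norm at most $n\lambda$ (Theorem 3). The reverse SDE therefore has an atom at every training point when $n\lambda<1/2$ (Corollary 4).
3. **Interpolation at weak weight decay fails for typical multi-dimensional data** (Theorem 7 and Corollary 8). Sufficiently strong weight decay does give a positive density on the affine hull of any training set (Proposition 6).

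### 1.1 Notations

Throughout, $\sigma=\sqrt t$ and $\delta=\sqrt{t\log(1/t)}$, and $z$ is a standard Gaussian vector. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $B(x,r)$ for an open ball. Constants $c,C>0$ may depend on the training set and other fixed parameters, but not on $t$. Constants $C_d$ depend only on $d$.

## 2 Background

Let $S=\{y_1,\dots,y_n\}\subset\mathbb R^d$ consist of $n\ge2$ distinct points with weights $\pi_i>0$ summing to one. The usual case is $\pi_i=1/n$, and other weights describe duplicated data. Let $p_t^{(n)}=\sum_i\pi_i\,\mathcal N(y_i,tI)$.

**Networks.** We parameterize the denoiser as

$$D(x)=v+Wx+\int (w\cdot x-b)_+\,d\mu(w,b),\tag{1}$$

where $\mu$ is a finite $\mathbb R^d$-valued measure on $\mathbb S^{d-1}\times[0,\infty)$. Negative $b$ add nothing, because $r_+=(-r)_++r$. Let $R(D)$ be the least total variation of a measure $\mu$ representing $D$. This is the infinite-width form of the penalty $\frac12\sum_j(|a_j|^2+|w_j|^2)$ on neurons $a_j(w_j\cdot x-b_j)_+$ (Savarese et al., 2019; Ongie et al., 2020). When $d=1$, it is the total variation $\mathrm{TV}(D')$.

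**Training.** Fix $\lambda>0$. For each $t>0$, let $D_t$ minimize

$$J_t(D)=\frac1t\sum_i\pi_i\,\mathbb E|D(y_i+\sigma z)-y_i|^2+\lambda R(D).\tag{2}$$

The minimizer exists and is unique (Appendix A.1). The learned score is $s_t(x)=(D_t(x)-x)/t$. Up to an additive constant, the first term of (2) is the loss $t\,\mathbb E_{p_t^{(n)}}|s_t-\nabla\log p_t^{(n)}|^2$ used in the source paper (Vincent, 2011).

**Sampling.** Fix $t_0>0$ and draw $X_{t_0}$ from $\mathcal N(0,t_0I)$ or from $p_{t_0}^{(n)}$. For $\eta\ge0$, solve backward in time

$$dX_t=-\tfrac{1+\eta}{2}\,s_t(X_t)\,dt+\sqrt\eta\,d\bar w_t,\tag{3}$$

where $\bar w$ is an independent reverse-time Brownian motion. The probability flow ODE is $\eta=0$, and the reverse SDE is $\eta=1$. With the exact score and initial law, all values of $\eta$ give the same marginals (Song et al., 2021; Karras et al., 2022).

We write $\hat p_0(A)$ for the probability that $\lim_{t\to0}X_t$ exists and lies in $A$. The *local dimension* of $\hat p_0$ at $y$ is

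$$\dim(y)=\lim_{r\to0}\frac{\log\hat p_0(B(y,r))}{\log r}.$$

It is $0$ at an atom. It is $1$ where $\hat p_0$ has a density on a line that is bounded above and below.

## 3 Mathematical Analysis

We first take $d=1$ and $y_1<\dots<y_n$, with arbitrary spacing. Put

$$\theta_i=\min\{1,\lambda/\pi_i\}\quad(1<i<n),\qquad \theta_i=\min\{1,\lambda/(2\pi_i)\}\quad(i=1,n).$$

### 3.1 The learned score at small $t$

Let $D_t^\circ$ be the continuous piecewise linear function that equals $y_i+\theta_i(x-y_i)$ on $[y_i-\delta,y_i+\delta]$ and is affine between these intervals. Its two outermost pieces extend to infinity. Replacing $\theta_i$ by $0$ and $\delta$ by a multiple of $\sqrt t$ gives the denoiser of the source paper.

**Theorem 1.** *Let $d=1$, $\lambda>0$ and $\varepsilon\in(0,1/2)$. The following hold for all small $t$.*

*(a) $D_t'\le1+C\delta$ on $\mathbb R$, and $|D_t(x)-x|\le C\delta$ on $[y_1,y_n]$.*

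*(b) $D_t'(x)\ge\theta_i-C\sqrt\delta$ if $y_i$ is a nearest training point to $x$. On $[y_1,y_n]$, also $D_t'(x)\ge1-C\delta/\mathrm{dist}(x,S)$.*

*(c) $|D_t'(x)-\theta_i|\le C\sigma^\varepsilon$ if $|x-y_i|\le(1-\varepsilon)\delta$. The same holds for $i=1$ and all $x\le y_1$, and for $i=n$ and all $x\ge y_n$.*

*(d) If every $\theta_i<1$, then $\sup_{[y_1,y_n]}|D_t-D_t^\circ|=o(\delta)$.*

The proof is in Appendix A.4. In case (d), $D_t^\circ(x)-x$ has size of order $\delta$ on $[y_1,y_n]$. So the theorem identifies the learned score to leading order, including between the training points, where the loss has almost no weight.

### 3.2 Effect on the generated distribution

Define

$$\gamma_i=(1+\eta)\theta_i-\eta .$$

Near $y_i$, the rescaled position $(X_t-y_i)/\sqrt t$ follows an approximately linear equation with growth rate $\gamma_i$ in the time $\log(1/\sigma)$. If $\gamma_i<0$, trajectories can be trapped. If $\gamma_i>0$, they escape to the region where $D_t$ is nearly the identity, and they stop there.

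**Theorem 2.** *Let $d=1$, $\lambda>0$ and $\eta\ge0$. Then $X_t$ converges almost surely as $t\to0$, and the following hold.*

*(a) On $(y_1,y_n)\setminus S$, the law $\hat p_0$ has a density that is locally bounded above and below by positive constants.*

*(b) For $1<i<n$,*

$$\dim(y_i)=\max\{\gamma_i,0\}.$$

*The point $y_i$ is an atom if $\gamma_i<0$, and is not an atom if $\gamma_i>0$.*

*(c) Suppose $\eta=0$ and $\lambda<2\min\{\pi_1,\pi_n\}$. Then $\hat p_0$ is supported on $[y_1,y_n]$ and its atoms are exactly $y_1$ and $y_n$. The rest of it has a density bounded below on $(y_1,y_n)$. In particular, $\mathrm{KL}(\mathrm{Unif}[y_1,y_n]\,\|\,\hat p_0)<\infty$.*

The proof is in Appendix A.5. Part (c) gives the source paper's KL conclusion for the trained network and arbitrary spacing. It also shows that the interior atoms of the hand-smoothed model are absent.

### 3.3 Generalization to arbitrary training sets

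Now let $S\subset\mathbb R^d$ be arbitrary. Call a network *regular* if it has finitely many neurons and none of their hyperplanes meets $S$. Its *jet* is the list $(D(y_i),\nabla D(y_i))_{i\le n}$. For a list $(v,M)=(v_i,M_i)_{i\le n}$ of vectors and matrices, let $\|(v,M)\|_*$ be the infimum of $\sum_j|a_j||w_j|$ over regular networks with that jet. This is a finite seminorm.

Let $\Theta=(\Theta_i)$ be the unique solution of the finite-dimensional convex problem

$$J_0=\min_{M}\ \sum_i\pi_i|M_i|^2+\lambda\|(y,M)\|_* .\tag{4}$$

**Theorem 3.** *For every $S\subset\mathbb R^d$ and $\lambda>0$, as $t\to0$ we have $J_t(D_t)=J_0+O(\delta)$ and*

$$\sum_i\pi_i\,\mathbb E\left|\frac{D_t(y_i+\sigma z)-y_i}{\sigma}-\Theta_iz\right|^2\le C\delta.\tag{5}$$

*Moreover, $\|\Theta_i\|_{\rm op}\le\lambda/\pi_i$ for every $i$.*

**Corollary 4.** *If all eigenvalues of $\Theta_i$ have real part less than $\eta/(1+\eta)$, then $\hat p_0(\{y_i\})>0$. In particular, this holds whenever*

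$$\lambda<\frac{\eta}{1+\eta}\,\pi_i .\tag{6}$$

These are proved in Appendices A.2 and A.3. Condition (6) involves neither the dimension nor the positions of the points. Its constant cannot be increased, by Theorem 2(b).

### 3.4 Higher dimensions: subspaces and manifolds

**Lemma 5.** *Suppose $\sum_i\pi_i\delta_{y_i}$ is a product measure for an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_l$. Then $D_t$ acts on each block separately, as the minimizer of (2) for that factor.*

The proof is in Appendix A.6. For a factor consisting of one point, the minimizer is constant and the corresponding coordinates of $X_t$ converge to that point. Hence the affine hull of $S$ is always recovered exactly. In particular, **Theorem 2 holds for data on any line in $\mathbb R^d$**.

By the same reduction, we may assume in the next statement that $S$ affinely spans $\mathbb R^d$. Put

$$\lambda_c=\sup\Big\{-2\sum_i\pi_i\operatorname{tr}M_i\ :\ \|(0,M)\|_*\le1\Big\}.$$

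**Proposition 6.** *Suppose $S$ affinely spans $\mathbb R^d$. Then $0<\lambda_c<\infty$. If $\lambda>\lambda_c$, the scores $s_t$ are Lipschitz uniformly in $t\le t_0$, and for every $\eta\ge0$ the law $\hat p_0$ has a bounded, positive density. If $\lambda<\lambda_c$, then $\mathrm{Lip}(s_t)\ge c/t$ for small $t$.*

The proof is in Appendix A.7. On a line, Theorem 2(a) shows that all gaps are filled even when $\lambda$ is far below $\lambda_c$. The next theorem shows that this is special.

**Theorem 7.** *Let $S$ lie in the unit ball of $\mathbb R^d$, with $\pi_i=1/n$. Let $\rho_i$ be the distance from $y_i$ to its nearest neighbor, and let $m$ be the largest number of training points on one hyperplane. Put*

$$L=\Big(\sum_i\rho_i^{-1}\Big)^{1/2},\qquad \epsilon=C_d\Big(\sqrt{\lambda L}+\frac{mL}{n}\Big).$$

*There is $r>0$ such that, for all but at most $\epsilon n$ indices $i$ and for every $\eta\ge0$,*

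$$\hat p_0\big(B(y_i,r)\setminus\{y_i\}\big)=0 .$$

*If $\eta>0$, all but at most $(1+1/\eta)^2\epsilon^2n$ training points are atoms of $\hat p_0$.*

**Corollary 8.** *Let $P$ be a probability measure on the unit ball that gives zero mass to every hyperplane. Suppose $P(B(x,r))\le C_0r^k$ for all $x,r$ and some $k>1$. Draw $n$ independent samples from $P$, and let $\lambda=\alpha/n$ with $\alpha>0$ fixed. Then $\epsilon\to0$ in probability as $n\to\infty$. In particular, $\mathrm{KL}(P\|\hat p_0)=\infty$ with probability tending to one.*

Both are proved in Appendix A.8. A bounded density on a sphere of dimension $k\ge2$ in $\mathbb R^{k+1}$ satisfies the assumptions.

## 4 An illustration

Take $n\ge3$ equally weighted points on a line and write $\alpha=n\lambda$. Theorem 2 gives the following behavior at each interior point.

| Weight decay | Probability flow ODE | Reverse SDE |
|---|---|---|
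| $0<\alpha<1/2$ | no atom, dimension $\alpha$ | atom |
| $1/2<\alpha<1$ | no atom, dimension $\alpha$ | no atom, dimension $2\alpha-1$ |
| $\alpha\ge1$ | dimension $1$ | dimension $1$ |

The ODE copies the two extreme points for all $\alpha<2$. Here $\lambda_c=2/n$, and for $\alpha>2$ the output has a bounded density on the whole line. If an interior point occurs $j$ times among $n$ samples, its row of the table is determined by $\alpha/j$. So extreme points and duplicates need more weight decay than other points.

## 5 Discussions and Limitations

The difference between dimensions comes from the cost of flattening a denoiser. On a line, the slope must fall at each training point and rise again in each gap. The network saves weight by making the flat pieces narrow, which leaves it close to the identity elsewhere. In higher dimensions, the neurons can be shared among training points at total cost $o(n)$. For data in general position, most points then have too little neuron mass nearby for the slope to return to one, and their neighborhoods contract.

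**Limitations.** We analyze global minimizers rather than training dynamics. We use one network per noise level, a constant $\lambda$ in the normalization (2), and exact continuous-time sampling. The results are asymptotic in $t$ for fixed $S$, and they do not estimate the masses of atoms. The absence of an atom does not exclude near-copies, which are frequent when the local dimension is small. We do not decide whether there is an atom when $\gamma_i=0$. The holes in Theorem 7 may be small, and that theorem does not establish convergence of all trajectories. Nonlinear curves remain open.

## 6 Related works

**Score smoothing.** Scarvelis et al. (2023), the source paper and Farghly et al. (2025) study prescribed smoothings of the ESF. The closest result to Theorem 1 is Proposition 1 of Chen (2025). For equally spaced data, it shows that the hand-smoothed score is within a factor $1+8\sqrt\epsilon$ of the least penalty among scores with loss below $\epsilon$. It does not describe the minimizer or its samples.

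**Regularized shallow denoisers.** Zeno et al. (2023; 2025) solve minimum-norm problems in which the denoiser fits all noisy samples, or balls around the data, exactly. They treat univariate data and special configurations, and the subspace case of Lemma 5 adapts their reduction. Exact fitting on balls forces the slope at each training point to vanish, whereas our exponents come from its nonzero value. Zhang & Pilanci (2024) give convex programs for score matching and note that weight decay is needed to keep the noiseless objective bounded below. This is the phenomenon behind $\lambda_c$. The Jacobian penalty in (4) is the classical small-noise form of denoising (Alain & Bengio, 2014). Theorem 3 provides a rate for minimizers whose kinks approach the data.

**Memorization.** Pidstrigach (2022) and Baptista et al. (2025) prove memorization for the ESF, and the former also for perturbations allowed by Girsanov's theorem. In Corollary 4, the squared score error is of order $1/t$ when $\Theta\ne0$, so it is not integrable. Ye et al. (2025) motivate weight decay by Lipschitz bounds and test it experimentally. Latourelle-Vigeant et al. (2026) compute generated laws for kernel models in proportional high dimensions. Ross et al. (2025) proposed local dimension as a measure of memorization.

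## References

G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 2014.

Anonymous. On the interpolation effect of score smoothing. Manuscript under review.

R. Baptista, A. Dasgupta, N. Kovachki, A. Oberai, and A. Stuart. Memorization and regularization in generative diffusion models. arXiv:2501.15785, 2025.

Z. Chen. On the interpolation effect of score smoothing in diffusion models. arXiv:2502.19499, 2025.

T. Farghly, P. Potaptchik, S. Howard, G. Deligiannidis, and J. Pidstrigach. Diffusion models and the manifold hypothesis: Log-domain smoothing is geometry adaptive. arXiv:2510.02305, 2025.

T. Karras, M. Aittala, T. Aila, and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, and T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.

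T. Mao, J. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

J. Pidstrigach. Score-based generative models detect manifolds. *NeurIPS*, 2022.

B. Ross et al. A geometric framework for understanding memorization in generative models. *ICLR*, 2025.

P. Savarese, I. Evron, D. Soudry, and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.

C. Scarvelis, H. Sáez de Ocáriz Borde, and J. Solomon. Closed-form diffusion models. arXiv:2310.12395, 2023.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

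Z. Ye, Q. Zhu, M. Tao, and M. Chen. Provable separations between memorization and generalization in diffusion models. arXiv:2511.03202, 2025.

C. Zeno, G. Ongie, Y. Blumenfeld, N. Weinberger, and D. Soudry. How do minimum-norm shallow denoisers look in function space? *NeurIPS*, 2023.

C. Zeno, H. Manor, G. Ongie, N. Weinberger, T. Michaeli, and D. Soudry. When diffusion models memorize: Inductive biases in probability flow of minimum-norm shallow neural nets. *ICML*, 2025.

F. Zhang and M. Pilanci. Analyzing neural network-based generative diffusion models through convex optimization. arXiv:2402.01965, 2024.

## A Appendix

### A.1 Preliminaries

**Existence.** Along a minimizing sequence for (2), the measures $\mu$ are bounded. The integral in (1) is at most $\|\mu\||x|$ in norm, so the loss also bounds $v$ and $W$. For fixed $x$, the integrand is continuous and compactly supported in $(w,b)$. Weak-* compactness and dominated convergence therefore give a minimizer and an optimal measure.

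The minimizer is unique, because the loss is strictly convex in $L^2(p_t^{(n)})$ and networks are continuous. The same compactness, together with uniqueness, shows that $D_t(x)$ is jointly continuous for $t>0$.

**Uniform bounds.** Put

$$g_i(z)=\frac{D_t(y_i+\sigma z)-y_i}{\sigma},\qquad M_i(t)=\mathbb E\nabla D_t(y_i+\sigma z)=\mathbb E[g_i(z)z^\top].$$

Since $J_t(D_t)\le J_t(\mathrm{id})=d$, the quantities $R(D_t)$, $\mathbb E|g_i|^2$ and $|M_i(t)|$ are bounded. Any two values of $\nabla D_t$ differ by at most $R(D_t)$. Hence

$$\mathrm{Lip}(D_t)\le C,\qquad |D_t(y_i)-y_i|\le C\sigma.\tag{7}$$

**Logarithmic time.** We use $u=\log(1/\sigma)\in[u_0,\infty)$ as the time index, and write $f_u=D_t-\mathrm{id}$. Then (3) becomes

$$dX_u=(1+\eta)f_u(X_u)\,du+dN_u,\qquad N_u=\sqrt{2\eta}\int_{u_0}^ue^{-v}\,dB_v,\tag{8}$$

where $B$ is a Brownian motion. The process $N$ converges almost surely.

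We solve (8) path by path. By (7), for a fixed noise path the map $X_{u_0}\mapsto X_{u_1}$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$ with constant $e^{C(u_1-u_0)}$. This gives the following fact.

**(P)** Given the noise path, $X_{u_1}$ has a density bounded below on each compact set. The bound depends on the path only through an upper bound for $\sup|N|$.

### A.2 Proof of Theorem 3

Choose a basis of directions $w$ along each of which the training points have distinct projections. Piecewise linear functions of $w\cdot x$ can take any values and slopes at these projections. So every jet is attained by a regular network, and $\|\cdot\|_*$ is finite and continuous.

**Lower bound.** For almost every $z$, a given neuron shifted by $\sigma z$ is regular. Averaging over $z$ and $\mu$ gives $\|(v,M(t))\|_*\le R(D_t)$, where $v_i=\mathbb ED_t(y_i+\sigma z)$. By (7),

$$\|(y,M(t))\|_*\le R(D_t)+C\sigma .$$

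Expanding the square gives

$$\mathbb E|g_i|^2=\mathbb E|g_i-\Theta_iz|^2+|M_i(t)|^2-|M_i(t)-\Theta_i|^2 .$$

By strong convexity, the objective in (4) at $M$ is at least $J_0+\sum_i\pi_i|M_i-\Theta_i|^2$. Combining these facts,

$$J_t(D_t)\ge J_0+\sum_i\pi_i\,\mathbb E|g_i-\Theta_iz|^2-C\sigma.\tag{9}$$

**Upper bound.** For a nonempty proper subset $I\subset\{1,\dots,n\}$, let $\mathcal C_I$ be the open cone of pairs $(w,b)$ for which $w\cdot y_i-b$ is positive on $I$ and negative off $I$. Let $\mathcal A$ consist of the jets

$$\big(a(w\cdot y_i-b)\mathbf 1_{i\in I},\ aw^\top\mathbf 1_{i\in I}\big)_{i\le n},\qquad |a|\le1,\quad |w|=1,\quad (w,b)\in\overline{\mathcal C_I}.$$

This set is compact. Let $\mathcal L$ be the subspace of jets of affine maps. Neurons that are active on all or none of $S$ have jets in $\mathcal L$. Since $\operatorname{conv}\mathcal A$ is compact, every jet $\zeta$ satisfies

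$$\zeta\in\|\zeta\|_*\operatorname{conv}\mathcal A+\mathcal L.\tag{10}$$

Thus $(y,\Theta)$ is an affine jet plus finitely many jets of the above form, with parameters $(a_j,w_j,b_j,I_j)$ and $\sum_j|a_j|\le\|(y,\Theta)\|_*$.

Choose $(w_j',b_j')\in\mathcal C_{I_j}$ with $|w_j'\cdot y_i-b_j'|\ge4$ for all $i$, and replace $(w_j,b_j)$ by $(w_j,b_j)+\delta(w_j',b_j')$. For small $t$, every hyperplane is now at distance at least $2\delta$ from $S$. The jet and the cost have changed by $O(\delta)$. Restore the jet by adding $O(\delta)$ multiples of fixed regular networks whose jets form a basis.

The resulting network is $C$-Lipschitz, has cost at most $\|(y,\Theta)\|_*+C\delta$, and equals $y_i+\Theta_i(x-y_i)$ on $B(y_i,2\delta)$. The event $|z|>2\delta/\sigma$ contributes $O(\sigma)$ to its loss. Hence $J_t(D_t)\le J_0+C\delta$. With (9), this proves the first two assertions.

**The slope bound.** Take unit vectors $a,w$ such that the numbers $w\cdot y_j$ are distinct. For small $r$, the ramp

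$$a\big[(w\cdot(x-y_i)+r)_+-(w\cdot(x-y_i)-r)_+\big]$$

has cost $2$ and values $O(r)$. Its Jacobian is $aw^\top$ at $y_i$ and zero at the other training points. Letting $r\to0$ shows that changing only $\Theta_i$, by $-\kappa aw^\top$ with $\kappa>0$, raises the seminorm by at most $2\kappa$. Optimality in (4) gives $2\pi_ia^\top\Theta_iw\le2\lambda$. The admissible $w$ are dense, so $\|\Theta_i\|_{\rm op}\le\lambda/\pi_i$. □

### A.3 Proof of Corollary 4

The error $e_u(z)=g_i(z)-\Theta_iz$ is $C$-Lipschitz. Suppose $|z_0|\le\sqrt u/2$, and put $\ell=\min\{1,|e_u(z_0)|\}$. On a ball of radius $c\ell$ around $z_0$, we have $|e_u|\ge\ell/2$ and the Gaussian density is at least $c\sigma^{1/4}$. So (5) gives $\ell^{d+2}\le C\delta\sigma^{-1/4}$. Therefore

$$|e_u(z)|\le Ce^{-cu}\qquad\text{for }|z|\le\sqrt u/2.\tag{11}$$

The rescaled position $\xi_u=e^u(X_u-y_i)$ satisfies

$$d\xi_u=A\xi_u\,du+(1+\eta)e_u(\xi_u)\,du+\sqrt{2\eta}\,dB_u,\qquad A=(1+\eta)\Theta_i-\eta I.\tag{12}$$

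By assumption, $\|e^{Av}\|\le Ce^{-cv}$ for $v\ge0$. Put $V_u=\sqrt{2\eta}\int_{u_1}^ue^{A(u-v)}dB_v$. Its supremum over a unit interval has Gaussian tails, uniformly in the interval. For $u_1$ large, a union bound shows that with positive probability $|V_u|\le\sqrt u/4$ for all $u\ge u_1$. By (P), with positive probability we also have $|\xi_{u_1}|\le1$.

On this event, variation of constants and (11) give $|\xi_u|\le C+\sqrt u/4$ up to the first time that $|\xi_u|=\sqrt u/2$. For $u_1$ large, there is no such time. Hence $X_u\to y_i$.

Finally, (6) implies the spectral condition by Theorem 3. □

### A.4 Proof of Theorem 1

Put $\beta_i=1-\theta_i$ and $\Delta_i=y_{i+1}-y_i$. Let $c_i=2$ for interior points and $c_1=c_n=1$. The function

$$\psi_i(x)=\pi_i(1-x)_+^2+\lambda c_ix$$

is minimized over $x\ge0$ at $\beta_i<1$. On bounded subsets of $[0,\infty)$, it satisfies $\psi_i(x)-\psi_i(\beta_i)\ge c(x-\beta_i)^2$.

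**Step 1: comparison with $D_t^\circ$.** In the $i$-th gap, the middle piece of $D_t^\circ$ has slope $1+\omega_i$, where

$$\omega_i=\frac{\delta(\beta_i+\beta_{i+1})}{\Delta_i-2\delta}.$$

Thus $R(D_t^\circ)=\sum_ic_i\beta_i+2\sum_i\omega_i$. Its loss exceeds $\sum_i\pi_i\theta_i^2$ by at most

$$C\,\mathbb E\big[|z|(|z|-\delta/\sigma)_+\big]=C\,\mathbb P(|z|>\delta/\sigma)\le C\sigma .$$

Therefore

$$J_t(D_t)\le\sum_i\psi_i(\beta_i)+2\lambda\sum_i\omega_i+C\sigma.\tag{13}$$

Take $D_t'$ right-continuous, and put $q=(1-D_t')_+$ and $h=(D_t'-1)_+$. Then $R(D_t)=\mathrm{TV}(q)+\mathrm{TV}(h)$. Define

$$I_i=[y_i-2\delta,y_i+2\delta],\quad Q_i=\sup_{I_i}q,\quad \bar q_i=\mathbb E\,q(y_i+\sigma z),\quad T=\mathrm{TV}(q)-\sum_ic_iQ_i .$$

We have $\mathbb Eg_i^2\ge M_i(t)^2\ge(1-\bar q_i)_+^2$. Substituting in (13) and dividing by $\lambda$ gives

$$c\sum_i(\bar q_i-\beta_i)^2+\sum_ic_i(Q_i-\bar q_i)+T+\mathrm{TV}(h)\le2\sum_i\omega_i+C\sigma.\tag{14}$$

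**Step 2: every term of (14) is small.** The Gaussian tail bound gives $Q_i-\bar q_i\ge-C\sigma$. By (7), the mean of $D_t'$ between $I_i$ and $I_{i+1}$ is $1+O(\delta)$. So this region contains a point $x_i^-$ with $q(x_i^-)\le C\delta$, and a point where $h\le C\delta$.

Choose $x_i^+\in I_i$ with $q(x_i^+)\ge Q_i-\sigma$. Computing the variation along $x_1^+,x_1^-,x_2^+,\dots,x_n^+$ gives $T\ge-C\delta$. Hence every term on the left of (14) is $O(\delta)$. In particular,

$$\sup h\le C\delta,\qquad Q_i=\bar q_i+O(\delta)=\beta_i+O(\sqrt\delta).$$

Since $T\le C\delta$, the chosen points account for all but $C\delta$ of the variation of $q$. We obtain:

**(U)** Up to an additive error $C\delta$, the function $q$ decreases on $[x_i^+,x_i^-]$, increases on $[x_i^-,x_{i+1}^+]$, and is constant on $(-\infty,x_1^+]$ and on $[x_n^+,\infty)$.

**Step 3: parts (a) and (b).** By (7),

$$\int_{y_i}^{y_{i+1}}(h-q)=O(\sigma).\tag{15}$$

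Hence $\int_{y_1-2\delta}^{y_n+2\delta}(q+h)\le C\delta$, and (a) follows.

Put $x_0^-=-\infty$ and $x_n^-=\infty$, and let $x\in[x_{j-1}^-,x_j^-]$. By (U), $q(x)\le Q_j+C\delta$. Also, $q(x)$ is at most $C\delta$ plus the mean of $q$ between $x_j^+$ and $x$. For $x\in[y_1,y_n]$, this gives $q(x)\le C\delta/|x-y_j|$; when $|x-y_j|\le4\delta$, use $q\le C$ instead. If $y_j$ is not a nearest training point to $x$, then $|x-y_j|\ge c$. These bounds prove (b).

**Step 4: part (c).** On $I_i$, the function $Q_i-q$ is nonnegative, and its integral against $\mathcal N(y_i,t)$ is at most $C\delta$. Each of the two intervals

$$y_i\pm\big[(1-\varepsilon)\delta,\ (1-\varepsilon)\delta+\sigma\big]$$

has Gaussian mass $\sigma^{(1-\varepsilon)^2+o(1)}$. Since $1-(1-\varepsilon)^2>\varepsilon$, each contains a point where $q\ge Q_i-\sigma^\varepsilon$.

By (U), $q\ge Q_i-C\sigma^\varepsilon$ between these two points, and on the outer half-line when $i\in\{1,n\}$. The upper bounds on $q$ and $h$ now give (c).

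**Step 5: part (d).** Suppose all $\beta_i>0$, and let $H_i=\sup_{[y_i,y_{i+1}]}h$. By (c), $h$ vanishes at the training points, so $\mathrm{TV}(h)\ge2\sum_iH_i$. By (15) and (c), with $\varepsilon$ arbitrarily small,

$$\Delta_iH_i\ \ge\ \int_{y_i}^{y_{i+1}}h\ =\ \int_{y_i}^{y_{i+1}}q+O(\sigma)\ \ge\ \Delta_i\omega_i-o(\delta).\tag{16}$$

So $H_i>0$, and $q$ vanishes somewhere in the gap. This zero lies between $x_i^+$ and $x_{i+1}^+$, by (U) and because $q(y_i),q(y_{i+1})\ge c$. Using it in place of $x_i^-$ improves the bound on $T$ to $T\ge-C\sigma$. Then (14) gives $\sum_iH_i\le\sum_i\omega_i+C\sigma$.

Thus both inequalities in (16) are equalities up to $o(\delta)$. The first gives $\int|h-\omega_i|=o(\delta)$ on the gap. The second, with (c), shows that $q$ is within $o(\delta)$ in $L^1$ of $\beta_i\mathbf 1_{[y_i,y_i+\delta]}+\beta_{i+1}\mathbf 1_{[y_{i+1}-\delta,y_{i+1}]}$. Hence $\int_{y_1}^{y_n}|D_t'-(D_t^\circ)'|=o(\delta)$, and (7) finishes the proof. □

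### A.5 Proof of Theorem 2

Theorem 1(c) gives $M_i(t)\to\theta_i$, so $\Theta_i=\theta_i$ and $A=\gamma_i$ in (12). The errors $\delta$, $\sqrt\delta$ and $\sigma^\varepsilon$ in Theorem 1 are all integrable in $u$.

**Convergence.** By Theorem 1(a),

$$f_u(x)\ge-C\delta(1+|x|)\ \text{ for }x\le y_n,\qquad f_u(x)\le C\delta(1+|x|)\ \text{ for }x\ge y_1 .$$

Grönwall's inequality shows that $X$ is bounded. Since $N$ converges, $X$ makes finitely many downcrossings of any interval in $(-\infty,y_n]$, and finitely many upcrossings of any interval in $[y_1,\infty)$. So $X_u$ has a limit $X_\infty$.

**Two estimates.** Fix $\varepsilon\in(0,1/2)$ and put

$$K=2+\sup_{u\ge u_0}e^{(1-\varepsilon)u}|N_\infty-N_u| .$$

This variable has moments of all orders, and $\sup|N|\le CK$. During any time interval that starts at $u$ and is spent in $[y_1,y_n]$, a trajectory moves by at most $CKe^{-(1-\varepsilon)u}$.

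Fix a compact set $\Lambda\subset(y_1,y_n)$ and a small $\rho>0$. Put $u_K=C'\log K$ with $C'$ large. After time $u_K$, no trajectory can travel between $\Lambda$ and an endpoint. So if $u\ge u_K$ and either $X_u$ or $X_\infty$ lies in $\Lambda$, then

$$|X_u-X_\infty|\le CKe^{-(1-\varepsilon)u}\le\rho.\tag{17}$$

Next, for two trajectories $X<X'$ with the same noise,

$$\frac{d}{du}\log(X_u'-X_u)=(1+\eta)\big(\text{mean of }D_t'-1\text{ over }[X_u,X_u']\big).\tag{18}$$

By Theorem 1(a), the map $\Phi:X_{u_1}\mapsto X_\infty$ is therefore nondecreasing and $C$-Lipschitz.

**Part (a).** Let $\Lambda$ be a compact interval in $(y_1,y_n)\setminus S$. Two trajectories ending in $\Lambda$ stay in the same gap, away from $S$, after time $u_K$. By (18) and Theorem 1(b),

$$|X_{u_0}-X'_{u_0}|\le CK^C|X_\infty-X'_\infty| .$$

The initial density is bounded and independent of the noise. So $\hat p_0(I)\le C|I|$ for intervals $I\subset\Lambda$.

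For the lower bound, choose $K_0$ with $\mathbb P(K\le K_0)\ge3/4$, and then $u_1$ large. On this event, (17) applied to a slightly larger interval shows that $\Phi([y_1,y_n])\supset\Lambda$. So the preimage of $I$ in $[y_1,y_n]$ has length at least $|I|/C$. By (P), $\hat p_0(I)\ge c|I|$.

**Part (b), upper bound on the mass.** Let $r$ be small and $u_r=\log(1/r)$. Consider two trajectories ending in $B(y_i,r)$. After time $u_K$, the point $y_i$ is the nearest training point to both.

If $u_r\ge u_K$, their distance at time $u_r$ is at most $CKr^{1-\varepsilon}$. Since $(1+\eta)(1-\theta_i)=1-\gamma_i$, equation (18) and Theorem 1(b) bound their initial distance by

$$CK^Cr^{1-\varepsilon}r^{-(1-\gamma_i)}=CK^Cr^{\gamma_i-\varepsilon}.$$

The event $u_r<u_K$ has probability $O(r)$ by Markov's inequality. Hence $\hat p_0(B(y_i,r))\le Cr^{\gamma_i-\varepsilon}$. In particular, there is no atom when $\gamma_i>0$.

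**Part (b), lower bound on the mass.** If $\gamma_i<0$, Corollary 4 gives an atom.

Suppose $\gamma_i>0$. The stationary Gaussian process

$$V_u=-\sqrt{2\eta}\int_u^\infty e^{\gamma_i(u-v)}\,dB_v$$

solves (12) without the error term. For $u_1$ large, with probability at least $1/2$ we have $K\le K_0$ and $|V_u|\le\sqrt u/4$ for all $u\ge u_1$. Fix such a noise path.

The difference $Z=\xi-V$ satisfies $Z'=\gamma_iZ+(1+\eta)e_u(\xi)$. Solve this from time $u_r$ back to time $u_1$, starting from any $Z_{u_r}\in[-1,1]$. By (11) and $\gamma_i>0$, we have $|Z_u|\le2$ and $|\xi_u|<\sqrt u/2$ throughout.

These trajectories stay in the region of Theorem 1(c), since $\delta/\sigma=\sqrt{2u}$. By (18), their differences in $\xi$ grow at rate $\gamma_i+O(e^{-\varepsilon u})$. So their positions at time $u_1$ fill an interval of length at least $cr^{\gamma_i}$ inside a fixed compact set. By (17), they all end within $Cr^{1-\varepsilon}$ of $y_i$. Now (P) gives

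$$\hat p_0\big(B(y_i,Cr^{1-\varepsilon})\big)\ge cr^{\gamma_i}.$$

Suppose $\gamma_i=0$. Fix a large $b$, and then a large $u_1$. The event that $|\xi_{u_1}|\le1$ and $|B_u-B_{u_1}|\le b$ on $[u_1,u_r]$ has probability at least $c\,e^{-2u_r/b^2}$, by the Brownian small-ball estimate. On it, (11) and (12) keep $\xi$ bounded up to time $u_r$. The later noise is independent, and with probability at least $1/2$ the remaining displacement is at most $Cr^{1-\varepsilon}$. Thus $\hat p_0(B(y_i,Cr^{1-\varepsilon}))\ge cr^{2/b^2}$.

Letting $\varepsilon\to0$ and $b\to\infty$ proves (b).

**Part (c).** Here $\eta=0$ and $0<\beta_1<1$. While $Y=y_1-X$ is nonnegative, Theorem 1(c) and (7) give

$$Y'=-\big(\beta_1+O(e^{-\varepsilon u})\big)Y+O(e^{-u}).$$

Since $\beta_1>0$, no trajectory ends to the left of $y_1$. Since $\beta_1<1$, variation of constants shows that if $u_1$ is large and $Y_{u_1}\ge1$, then $Y$ stays positive and tends to zero. Thus $\Phi=y_1$ on $(-\infty,y_1-1]$, and $y_1$ is an atom. The same argument applies to $y_n$.

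The Lipschitz map $\Phi$ sends $[y_1-1,y_n+1]$ onto $[y_1,y_n]$. By (P), $\hat p_0$ dominates a positive multiple of Lebesgue measure on $[y_1,y_n]$. It is absolutely continuous in the interior by (a) and (b), since $\gamma_i=\theta_i>0$. □

### A.6 Proof of Lemma 5

Let $P_j$ be the orthogonal projection onto $E_j$, and let $J_t^j$ be the objective for the $j$-th factor. Given a network $D$, define $D^j(x_j)$ by averaging $P_jD$ over the other blocks of a sample from $p_t^{(n)}$. By independence and Jensen's inequality, the losses of the $D^j$ sum to at most the loss of $D$.

A neuron with weights $(a,w)$ contributes at most $|P_ja||P_jw|$ to $R(D^j)$, and $\sum_j|P_ja||P_jw|\le|a||w|$. Hence $J_t(D)\ge\sum_j\min J_t^j$. The block map formed from the individual minimizers attains this bound. By uniqueness, it is $D_t$. □

### A.7 Proof of Proposition 6

If $\|(0,M)\|_*=0$, then by (10) the list $(0,M)$ is the jet of an affine map vanishing on $S$. So $M=0$. Thus $M\mapsto\|(0,M)\|_*$ is a norm, and $0<\lambda_c<\infty$.

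Let $\lambda>\lambda_c$ and $f=D_t-\mathrm{id}$. Put $G_i=\mathbb E\nabla f(y_i+\sigma z)$ and $E^2=\sum_i\pi_i\mathbb E|f(y_i+\sigma z)|^2$. Gaussian integration by parts gives

$$d\ \ge\ J_t(D_t)=d+2\sum_i\pi_i\operatorname{tr}G_i+E^2/t+\lambda R(f).$$

As in A.2, $\|(0,G)\|_*\le R(f)+CE$. Therefore

$$E^2/t+(\lambda-\lambda_c)R(f)\le CE,$$

so $E\le Ct$ and $R(f)\le Ct$.

The affine part of $f$ is then $O(t)$ at every training point. Since $S$ spans affinely, its coefficients are $O(t)$. So $s_t=f/t$ is uniformly Lipschitz and $s_t(0)$ is bounded. For each noise path, the flow of (3) down to $t=0$ is a bi-Lipschitz homeomorphism with deterministic constants. This gives the claim about the density.

Let $\lambda<\lambda_c$. There is an $M$ with $2\sum_i\pi_i\operatorname{tr}M_i+\lambda\|(0,M)\|_*<0$. It is a descent direction for (4) at $(I,\dots,I)$, so some $\Theta_i\ne I$. By (5), $M_i(t)\to\Theta_i$. Hence $\mathrm{Lip}(f)\ge c$ for small $t$. □

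### A.8 Proofs of Theorem 7 and Corollary 8

**Step 1: an inexpensive memorizing network.** We use the Sobolev embedding of Mao et al. (2024), and include the short argument. Let $F$ be smooth and compactly supported in $B(0,3)$. Fourier inversion in polar coordinates gives

$$F(x)=\int_{\mathbb S^{d-1}}\phi_w(w\cdot x)\,dw,\qquad \hat\phi_w(r)=C_d|r|^{d-1}\hat F(rw).$$

Apply Taylor's formula with integral remainder to each $\phi_w$ on $[-3,3]$. This gives a network that equals $F$ on $B(0,3)$. By Cauchy–Schwarz and Plancherel, its cost is at most

$$\int_{\mathbb S^{d-1}}\int_{-3}^3|\phi_w''(b)|\,db\,dw\le C_d\|F\|_{\dot H^{(d+3)/2}}.$$

Fix a smooth vector field $\chi$, compactly supported in $B(0,1/2)$, with $\chi(x)=-x$ near $0$. Take

$$F=\sum_iF_i,\qquad F_i(x)=\rho_i\,\chi\big((x-y_i)/\rho_i\big).$$

The supports are disjoint, and $\|F_i\|^2_{\dot H^{(d+3)/2}}=C_d/\rho_i$ by scaling. For odd $d$, the squared seminorms add. For even $d$, the squared seminorm is a constant multiple of

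$$\iint\frac{|\nabla^{(d+2)/2}F(x)-\nabla^{(d+2)/2}F(x')|^2}{|x-x'|^{d+1}}\,dx\,dx'.$$

At most two of the $F_i$ contribute at each pair $(x,x')$. In both cases $\|F\|^2\le2\sum_i\|F_i\|^2=C_dL^2$.

Adding the identity gives a network of cost at most $C_dL$ that equals $y_i$ near each $y_i$. Its loss tends to zero with $t$. By Theorem 3,

$$R(D_t)\le C_dL+o(1),\qquad \frac1n\sum_i|\Theta_i|^2\le J_0\le C_d\lambda L.\tag{19}$$

The assertion about atoms follows from Corollary 4 and Markov's inequality.

**Step 2: contraction on balls of fixed radius.** By compactness, there is $r>0$ such that no hyperplane meets more than $m$ of the balls $B(y_i,r)$. Take an optimal measure for $D_t$, and let $\mu_i(t)$ be its total variation on the hyperplanes that meet $B(y_i,r)$. Then $\sum_i\mu_i(t)\le mR(D_t)$.

On this ball, $\nabla D_t$ varies by at most $\mu_i(t)$, and its Gaussian average $M_i(t)$ tends to $\Theta_i$. So the Lipschitz constant $\ell_i(u)$ of $D_t$ on the ball satisfies

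$$\ell_i(u)\le|\Theta_i|+\mu_i(t)+o(1).$$

By (19), $\frac1n\sum_i\ell_i(u)\le\epsilon$ for large $u$. Put

$$\bar\ell_i=\liminf_{U\to\infty}\frac1U\int_{u_0}^{u_0+U}\ell_i(u)\,du .$$

Then $\frac1n\sum_i\bar\ell_i\le\epsilon$, so $\bar\ell_i<1$ for all but at most $\epsilon n$ indices.

**Step 3: the holes.** Fix such an index, and suppose a trajectory converges to $x\in B(y_i,r)$. By (8), the integrals $\int_{u_0}^{u_0+U}f_u(X_u)\,du$ are bounded in $U$. The functions $f_u$ are uniformly Lipschitz, so the average of $D_t(x)$ over $u\in[u_0,u_0+U]$ tends to $x$. Also $D_t(y_i)\to y_i$. Hence

$$|x-y_i|\le\bar\ell_i\,|x-y_i|,$$

which forces $x=y_i$. This proves Theorem 7.

**Proof of Corollary 8.** Since $P$ charges no hyperplane, any $d+1$ samples are almost surely affinely independent. Thus $m\le d$. Also $\mathbb P(\rho_i<r)\le C_0nr^k$. Since $k>1$,

$$\mathbb E\rho_i^{-1}\le\int_0^\infty\min\{1,C_0nv^{-k}\}\,dv=\frac{k}{k-1}(C_0n)^{1/k}.$$

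So $\mathbb E(L/n)^2=O(n^{1/k-1})\to0$. With $\lambda=\alpha/n$, this gives $\epsilon\to0$ in probability.

Almost surely, each $y_i$ lies in the support of $P$, and $P$ has no atoms. Each punctured ball of Theorem 7 therefore has positive $P$-mass and zero $\hat p_0$-mass. Such a ball exists once $\epsilon<1$, and then $\mathrm{KL}(P\|\hat p_0)=\infty$. □
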